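\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Per}{Per}

\title[Max-Min Strings of Minimal Length]{Approximating Functions by Max-Min Strings of Minimal Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hanin and Sellke proved that $\Relu$ nets of width $d+1$ are universal by approximating continuous functions with max-min strings. To resolve a function of $d$ variables at scale $\delta$, they use about $\delta^{-(d+1)}$ affine functions, although the function has only $\delta^{-d}$ degrees of freedom at that scale. We ask whether the extra dimension is necessary, and show that it is for every $d\geq 2$. The optimal error of strings of length $L$ on the H\"older ball of order $s$ has order $L^{-\min(s,2)/(d+1)}$ in every $L^p$ norm. For smooth functions the loss is not confined to the worst case: every nonzero, compactly supported $C^2$ function has error of order exactly $L^{-2/(d+1)}$. We also determine how steep an approximating string must be and how often it must alternate between max and min. The lower bounds come from the geometry of cutting convex bodies by hyperplanes.
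\end{abstract}

\maketitle

\section{Introduction}

Deep neural nets can be very narrow and still approximate every continuous function. For the activation $\Relu(t)=\max(0,t)$ and real-valued functions on $Q=[0,1]^d$, Hanin and Sellke \cite{HS}, building on \cite{Ha}, showed that the least sufficient width is $d+1$. The corresponding question has since been studied for other activations and norms (e.g.\ \cite{KL,PYLS}).

The nets in \cite{HS} have a special form. In each layer, $d$ neurons copy the input and a single neuron computes. The output is a \emph{max-min string of length $L$},
\begin{equation}\label{E:string}
g=\sigma_1\big(\ell_1,\sigma_2(\ell_2,\ldots,\sigma_{L-1}(\ell_{L-1},\ell_L)\cdots)\big),
\end{equation}
where each $\ell_i:\R^d\to\R$ is affine and each $\sigma_i$ is max or min. (We number the terms from the outside in.) Write $\omega_f$ for the modulus of continuity of $f$. By \cite[Proposition 3]{HS}, a string of length $O(\delta^{-(d+1)})$ approximates $f$ to within $\omega_f(\delta)$. Since $O(\delta^{-d})$ samples determine $f$ to this accuracy, the last factor of $\delta^{-1}$ looks like an artifact of the construction. In this article we ask whether it can be removed, either by a better construction or by assuming that $f$ is smooth.

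Other architectures do not pay this factor. For Lipschitz targets, one hidden layer of $L$ neurons gives error $O(L^{-1/d})$ \cite{YZ}. Nets of depth $L$ and large enough fixed width give the optimal error $O(L^{-2/d})$ \cite{Ya18}. Liu and Chen \cite{LC} reach the latter rate at width $d+11$ in the uniform norm and at width $d+1$ in $L^p$, $p<\infty$; see \cite{HZ} for $L^p$ rates with control of the weights. For strings, we know of no improvement on the bound in \cite{HS}. The usual VC dimension argument \cite{Ya17} bounds their error from below only by a multiple of $(L\log L)^{-1/d}$. It cannot detect a loss in the exponent, because strings of length $2L$ interpolate arbitrary data at any $L$ points \cite[proof of Proposition 4]{HS}.

Our main result is that strings lose exactly one dimension. Throughout, $d\geq2$. For $1\leq p\leq\infty$, put
\[
E_L(f)_p=\inf\big\{\norm{f-g}_{L^p(Q)}: g\text{ is a string of length at most }L\big\}.
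\]
Write $s>0$ as $k+\alpha$ with $k$ an integer and $0<\alpha\leq1$. The H\"older ball $\cH^s$ consists of the restrictions to $Q$ of functions on $\R^d$ whose partial derivatives of order at most $k$ are bounded by $1$, and whose partial derivatives of order $k$ are $\alpha$-H\"older with constant $1$. Unless stated otherwise, constants depend only on $d$ and $s$.

\begin{theorem}\label{T:main}
For every $s>0$ and $1\leq p\leq\infty$,
\[
\sup_{f\in\cH^s}E_L(f)_p\asymp L^{-\min(s,2)/(d+1)}.
\]
Similarly, for every concave nondecreasing $\omega$ on $[0,\infty)$ with $\omega(0)=\omega(0+)=0$,
\[
\sup_{\omega_f\leq\omega}E_L(f)_p\asymp\omega\big(L^{-1/(d+1)}\big).
\]
\end{theorem}

The upper bound in the second statement is the one in \cite{HS}. That bound is therefore sharp, even if the error is measured in $L^1$. The saturation at $s=2$ comes from a statement about individual functions. Let $o$ denote the center of $Q$.

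\begin{theorem}\label{T:bump}
Let $f\in C^2(Q)$ be nonzero, with compact support in the interior of $Q$. Then for $1\leq p\leq\infty$,
\[
E_L(f)_p\asymp L^{-2/(d+1)},
\]
with constants depending on $f$. The same holds for the Gaussian $e^{-8|x-o|^2}$ and for the polynomial $x_1^2(1-x_1)^2+x_2^2+\cdots+x_d^2$.
\end{theorem}

Some hypothesis on $f$ is needed, since a convex $C^2$ function is within $O(L^{-2/d})$ of the maximum of $L$ of its tangent planes.

Two further costs cannot be avoided by making the string longer. An \emph{alternation} in \eqref{E:string} is an index $i$ with $\sigma_i\neq\sigma_{i+1}$.

\begin{theorem}\label{T:steep}
Let $0<s\leq2$ and let $\ep>0$ be small. Every $f\in\cH^s$ is uniformly within $\ep$ of a string whose length, number of alternations, and Lipschitz constant on $Q$ are at most constant multiples of
\[
\ep^{-(d+1)/s},\qquad \ep^{-2/s},\qquad \ep^{1-2/s},
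\]
respectively. There is an $f\in\cH^s$, depending on $\ep$, for which every string uniformly within $\ep$ of $f$ satisfies the three matching lower bounds.
\end{theorem}

In particular, approximating $1$-Lipschitz functions to accuracy $\ep$ requires strings with Lipschitz constant of order $1/\ep$.

We prove the upper bounds in \S\ref{S:UB}. The argument follows the plan of \cite{HS}, which is to extend an approximation over growing balls, and combines it with the standard lifting of spheres to hyperplanes. The lower bounds are the main contribution. A string amounts to a rule for cutting pieces off a convex body one at a time. In \S\ref{S:LB} we show that cutting off a piece of volume $V$ and diameter $\delta$ lowers the surface area by at least a constant times $V^2\delta^{-(d+1)}$. This gives Theorem \ref{T:main} for $s\leq2$. In \S\ref{S:bump} we show that a string must zigzag across part of the graph of a smooth bump, and we count the affine pieces that this takes. Theorem \ref{T:steep} is completed in \S\ref{S:steep}.

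We close the introduction with two remarks. First, our lower bounds concern strings, and they do not apply to all nets of width $d+1$. They do describe a natural architecture, namely nets with one neuron per layer and skip connections from the input:
\begin{equation}\label{E:net}
y_0=0,\qquad y_j=\rho\big(a_jy_{j-1}+\lambda_j(x)\big)\quad(1\leq j\leq N),\qquad\text{output }ay_N+\lambda(x),
\end{equation}
where $a,a_j\in\R$ and $\lambda,\lambda_j$ are affine. For $\rho=\Relu$, these nets compute exactly the strings of length $N+1$. Indeed, strings of a given length are preserved by scalar multiplication and by adding affine functions, while $\max(\ell,h)=\ell+\Relu(h-\ell)$ and $\min(\ell,h)=\ell-\Relu(\ell-h)$.

Second, other activations with two affine pieces are mentioned in \cite{HS} as a possible generalization. In the architecture \eqref{E:net}, an arbitrarily small leak recovers the lost dimension, as we show in \S\ref{S:leaky}.

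\begin{proposition}\label{P:leaky}
Let $\rho(t)=\max(t,\alpha t)$ with $0<\alpha<1$, and let $0<s<(d+3)/2$. Then the nets \eqref{E:net} approximate every $f\in\cH^s$ with uniform error $O(N^{-s/d})$.
\end{proposition}

Since $Q$ has volume $1$, it suffices to prove upper bounds for $p=\infty$ and lower bounds for $p=1$. We write $|\cdot|$ for volume or surface measure, $h_\pm=\max(\pm h,0)$, and $T_z$ for the first order Taylor polynomial of $f$ at $z$.

\section{Proof of the Upper Bounds in Theorems \ref{T:main}--\ref{T:steep}}\label{S:UB}

All the upper bounds follow from one proposition.

\begin{proposition}\label{P:upper}
Let $0<\delta\leq1$, $\ep>0$ and $f:Q\to\R$. Suppose that for each $z\in Q$ there is an affine function $A_z$ with
\begin{equation}\label{E:local}
|f(x)-A_z(x)|\leq\ep\big(1+\delta^{-2}|x-z|^2\big),\qquad x\in Q.
\end{equation}
Then $f$ is uniformly within $5\ep$ of a string with length $O(\delta^{-(d+1)})$, with $O(\delta^{-2})$ alternations, and with Lipschitz constant at most $\sup_z|\nabla A_z|+2\sqrt d\,\ep\delta^{-2}$.
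\end{proposition}

If $\omega_f\leq\omega$, then \eqref{E:local} holds with $A_z=f(z)$ and $\ep=\omega(\delta)$. If $f\in\cH^s$, it holds with $\ep=O(\delta^{\min(s,2)})$, where $A_z=f(z)$ for $s\leq1$ and $A_z=T_z$ for $s>1$. If $f\in C^2(Q)$, it holds with $A_z=T_z$ and $\ep=O_f(\delta^2)$. Taking $\delta\asymp L^{-1/(d+1)}$ gives the upper bounds in Theorems \ref{T:main} and \ref{T:bump}; for bounded $L$ a constant string suffices. Taking $\delta\asymp\ep^{1/s}$ gives the upper bounds in Theorem \ref{T:steep}.

\begin{proof}[Proof of Proposition \ref{P:upper}]
Cover $Q$ by the shells
\[
S_k=\{x\in Q:(k-1)\delta^2\leq|x|^2\leq k\delta^2\},\qquad 1\leq k\leq\lceil d\delta^{-2}\rceil,
\]
and let $Z_k$ be a maximal $\delta$-separated subset of $S_k$. The shell $S_k$ lies within distance $\delta$ of a sphere of radius at most $\sqrt d$, so $Z_k$ has $O(\delta^{-(d-1)})$ points. For $z\in Z_k$, put
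\[
\ell^\pm_{k,z}(x)=A_z(x)\pm\ep\Big(1+\delta^{-2}\big(|x-z|^2+k\delta^2-|x|^2\big)\Big).
\]
These functions are affine, because the terms $|x|^2$ cancel. By \eqref{E:local},
\begin{align}
\ell^-_{k,z}(x)\leq f(x)\leq\ell^+_{k,z}(x)&\qquad\text{if }x\in S_1\cup\cdots\cup S_k,\label{E:safe}\\
|\ell^\pm_{k,z}(x)-f(x)|\leq5\ep&\qquad\text{if }x\in S_k\text{ and }|x-z|\leq\delta.\label{E:tight}
\end{align}

We build the string from the inside out, starting with the zero function. In round $k=1,2,\ldots$, take the max with each $\ell^-_{k,z}$, $z\in Z_k$, and then the min with each $\ell^+_{k,z}$, $z\in Z_k$. Let $x\in S_k$. By \eqref{E:safe} and \eqref{E:tight}, the value at $x$ after round $k$ is within $5\ep$ of $f(x)$. By \eqref{E:safe}, every later operation is a max with a number at most $f(x)$ or a min with a number at least $f(x)$. Neither can increase the error. The bounds on the length, the alternations and the slopes can be read off from the construction.
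\end{proof}

\section{Proof of the Lower Bound in Theorem \ref{T:main}}\label{S:LB}

We first describe a string as a sequence of cuts. This notation is used again in \S\ref{S:bump} and \S\ref{S:steep}. Given \eqref{E:string}, put $\ell_{L+1}=\ell_L$ and let $\sigma_L,\sigma_{L+1}$ be max and min, in either order. Call $i$ a \emph{max index} or a \emph{min index} according to $\sigma_i$. In $\R^d\times\R$, define
\[
H_i=\begin{cases}\{(x,y):y<\ell_i(x)\}&\text{for a max index},\\ \{(x,y):y\geq\ell_i(x)\}&\text{for a min index},\end{cases}
\qquad C_i=H_i\setminus(H_1\cup\cdots\cup H_{i-1}).
\]
With the conventions $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$, put
\[
u_j=\max\{\ell_i:i\leq j,\ \sigma_i=\max\},\qquad v_j=\min\{\ell_i:i\leq j,\ \sigma_i=\min\},
\]
and let $D_j=\{x\in\R^d:u_j(x)<v_j(x)\}$. Negating every $\ell_i$ and exchanging max with min replaces $g$ by $-g$ and leaves each $D_j$ unchanged.

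\begin{lemma}\label{L:cuts}
\begin{enumerate}
\item[(a)] The sets $C_1,\ldots,C_{L+1}$ are convex and partition $\R^{d+1}$. The union of those with a max index is $\{y<g(x)\}$.
\item[(b)] The sets $D_j$ are open and convex, and they decrease from $D_0=\R^d$ to $D_{L+1}=\emptyset$. If $x\notin D_j$, then $\{x\}\times\R\subseteq C_1\cup\cdots\cup C_j$.
\item[(c)] On $D_j$ we have $u_j\leq g\leq v_j$. On $D_{j-1}\setminus D_j$ we have $g=v_{j-1}$ if $j$ is a max index, and $g=u_{j-1}$ if $j$ is a min index.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $C_i$ is an intersection of half-spaces, and $H_L\cup H_{L+1}=\R^{d+1}$. Write $g=\sigma_1(\ell_1,g')$. On $H_1$, the inequality $y<g(x)$ is true if $\sigma_1=\max$ and false if $\sigma_1=\min$. Off $H_1$, it is equivalent to $y<g'(x)$. So (a) follows by induction on $L$. Part (b) holds because $u_j$ is convex, $v_j$ is concave, and the complement of $H_1\cup\cdots\cup H_j$ is $\{u_j(x)\leq y<v_j(x)\}$.

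If $i$ is a max index and $y<\min(\ell_i,v_{i-1})(x)$, then the first half-space containing $(x,y)$ has a max index. Hence $\min(\ell_i,v_{i-1})\leq g$ everywhere, by (a). In the same way, $\max(\ell_i,u_{i-1})\geq g$ for a min index. On $D_j$ with $j\geq i$, the left sides of these inequalities equal $\ell_i$. On $D_{i-1}\setminus D_i$ they equal $v_{i-1}$ and $u_{i-1}$, respectively. This gives (c).
\end{proof}

The lower bound now follows from two propositions, proved in \S\ref{S:carve} and \S\ref{S:phi}.

\begin{proposition}\label{P:carve}
Let $Q=K_0\supseteq K_1\supseteq\cdots\supseteq K_N$, where each $K_i$ is the intersection of $K_{i-1}$ with an open or closed half-space. Put $P_i=K_{i-1}\setminus K_i$. Then for every $\delta>0$,
\[
\sum_{i:\ \diam P_i\leq\delta}|P_i|\leq6\sqrt{N\delta^{d+1}}.
\]
\end{proposition}

\begin{proposition}\label{P:phi}
There are a smooth periodic function $\phi:\R^d\to[-1,1]$ and a constant $\kappa>0$ with the following properties. The function $\phi$ takes both values $\pm1$ on every segment of length $1$, and $\int_P\phi_\pm\geq\kappa|P|$ for every bounded convex set $P$ of diameter greater than $2$.
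\end{proposition}

Put $\phi_\delta(x)=\phi(x/\delta)$, and let $g$ be a string of length $L$. The sets
\begin{equation}\label{E:pieces}
P_i=\{x\in Q:(x,0)\in C_i\},\qquad 1\leq i\leq L+1,
\end{equation}
partition $Q$ and have the form required in Proposition \ref{P:carve}. By Lemma \ref{L:cuts}(a), either $g>0$ throughout $P_i$ or $g\leq0$ throughout $P_i$. Hence $\int_{P_i}|\phi_\delta-g|\geq\kappa|P_i|$ whenever $\diam P_i>2\delta$, and so
\[
\norm{\phi_\delta-g}_{L^1(Q)}\geq\kappa\Big(1-6\sqrt{(L+1)(2\delta)^{d+1}}\Big).
\]
If $\delta$ is a small constant times $L^{-1/(d+1)}$, we get $E_L(\phi_\delta)_1\geq\kappa/2$. For a small constant $c>0$, the function $c\delta^s\phi_\delta$ lies in $\cH^s$, and $c\,\omega(\delta)\phi_\delta$ has modulus of continuity at most $\omega(\delta)\min(1,t/\delta)\leq\omega(t)$. This proves the lower bounds in Theorem \ref{T:main} for $\omega$ and for $s\leq2$. For $s>2$, apply Theorem \ref{T:bump} to any nonzero $f\in\cH^s$ supported in the interior of $Q$.

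\subsection{Proof of Proposition \ref{P:carve}}\label{S:carve}

Let $\Per(K)$ be the surface area of a bounded convex set $K$ with nonempty interior, and put $\Per(K)=0$ if the interior is empty. This quantity is monotone under inclusion. The numbers $\Delta_i=\Per(K_{i-1})-\Per(K_i)$ are therefore nonnegative, and their sum is at most $2d$.

Fix a piece $P=P_i$ with positive volume and diameter at most $\delta$. Let $e$ be the unit normal to the cutting hyperplane that points toward $P$. Split $\partial P$ into the base $B$, which lies in the interior of $K_{i-1}$, and the remainder $\Sigma\subseteq\partial K_{i-1}$. The base is empty if $K_i$ has empty interior. Let $\nu$ be the outer unit normal of $P$, so that $\nu=-e$ on $B$. The divergence theorem for the constant field $e$ gives $|B|=\int_\Sigma\nu\cdot e$. Therefore
\[
\Delta_i=|\Sigma|-|B|=\frac12\int_\Sigma|\nu-e|^2.
\]
Now fix $a\in P$, and let $X(x)$ be the orthogonal projection of $x-a$ onto $e^\perp$. This field has divergence $d-1$, is orthogonal to $e$, and has norm at most $\delta$ on $P$. Hence
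\[
(d-1)|P|=\int_\Sigma X\cdot(\nu-e)\leq\delta\sqrt{2|\Sigma|\Delta_i}.
\]
Since $P$ is convex and lies in a cube of side $\delta$, we have $|\Sigma|\leq2d\delta^{d-1}$. Thus
\[
|P_i|^2\leq\frac{4d}{(d-1)^2}\,\delta^{d+1}\Delta_i.
\]
By the Cauchy--Schwarz inequality, the square of the sum in the proposition is at most $8d^2(d-1)^{-2}N\delta^{d+1}\leq32N\delta^{d+1}$.\qed

\subsection{Proof of Proposition \ref{P:phi}}\label{S:phi}

Let $\Phi(x)=\sum_{j=1}^d2^j\cos x_j$. Fix a point $x$ and a unit vector $\theta$, and let $m$ be the largest index with $\theta_m\neq0$. In the trigonometric sum $t\mapsto\Phi(x+t\theta)$, the coefficient at frequency $|\theta_m|$ has modulus at least $\frac12(2^m-\sum_{j<m}2^j)>0$. This analytic function of $t$ is therefore not constant on $[0,1]$. By periodicity and compactness, its oscillation on $[0,1]$ is at least some $c>0$ independent of $x$ and $\theta$. So $\phi=\cos(2\pi\Phi/c)$ takes both values $\pm1$ on every unit segment. Since $\phi$ is Lipschitz, the averages of $\phi_+$ and $\phi_-$ over every unit segment are at least some $\kappa_0>0$.

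Given $P$, choose $a,b\in P$ with $|a-b|=2$, and put $P'=(a+P)/2$. By convexity, $P'+t(b-a)/2\subseteq P$ for $0\leq t\leq1$. Averaging over $t$ gives $\int_P\phi_\pm\geq\kappa_0|P'|=2^{-d}\kappa_0|P|$.\qed

\begin{remark}
A linear decision list labels a point according to the first half-space in a list that contains it. Decision lists go back to Rivest \cite{Ri}; see \cite{CMMS} for lower bounds on the Boolean cube. Our argument shows that separating two subsets of $Q$ at distance $\delta$ takes a list of length $\asymp\delta^{-(d+1)}$ in the worst case, whereas a decision tree needs only $O(\delta^{-d})$ leaves. For the upper bound, approximate an $O(1/\delta)$-Lipschitz function equal to $\pm1$ on the two sets, and use Lemma \ref{L:cuts}(a). For the lower bound, the sets $\{\phi_\delta=1\}$ and $\{\phi_\delta=-1\}$ are at distance at least a constant times $\delta$, and a list separating them cuts $Q$ into pieces of diameter at most $\delta$.
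\end{remark}

\section{Proof of the Lower Bound in Theorem \ref{T:bump}}\label{S:bump}

As the convex sets $D_j$ shrink, they must eventually cut into any given open set. We choose an open set for which this is expensive wherever it happens. Constants in this section may depend on $f$.

\begin{definition}
Let $\Omega$ be a nonempty open set with $C^1$ boundary whose closure lies in the interior of $Q$. It need not be connected. We call $\Omega$ an \emph{obstacle} for $f\in C^2(Q)$ if the following hold at every $x_0\in\partial\Omega$ that lies on a supporting hyperplane of $\Omega$. Here $n$ is the inner unit normal at $x_0$.
\begin{enumerate}
\item[(i)] The Hessian $\nabla^2f(x_0)$ is positive definite or negative definite on $n^\perp$.
\item[(ii)] The function $f-T_{x_0}$ takes both positive and negative values on $\Omega$.
\end{enumerate}
\end{definition}

The lower bound is a consequence of the next two propositions.

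\begin{proposition}\label{P:exist}
Each function in Theorem \ref{T:bump} has an obstacle.
\end{proposition}

\begin{proposition}\label{P:obstacle}
If $f\in C^2(Q)$ has an obstacle, then $E_L(f)_1\geq cL^{-2/(d+1)}$ for some $c>0$ and all $L$.
\end{proposition}

\subsection{Proof of Proposition \ref{P:exist}}

Suppose first that $f$ is compactly supported, and extend it by zero to $\R^d$. We may assume that $\max f>0$. We use the device of touching by paraboloids, familiar from elliptic equations.

For small $t>0$, let $q(x)=\lambda(x)-t|x|^2$, where $\lambda$ is affine and so close to the constant $(d+2)t$ that $t\leq q\leq(d+3)t$ on $Q$. The affine functions tangent to a given $C^2$ function form the image of a $C^1$ map $\R^d\to\R^{d+1}$, which is a null set. We may thus choose $\lambda$ tangent to neither of $\pm f+t|x|^2$. Then $0$ is a regular value of both $\pm f-q$, and
\[
\Omega=\{x\in Q:|f(x)|>q(x)\}
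\]
has $C^1$ boundary and closure in the support of $f$. For small $t$, it contains the maximum points of $f$, and also the minimum points if $\min f<0$.

Let $x_0$ and $n$ be as in the definition, and let $\tau$ be the sign of $f(x_0)$. The half-space $H=\{x:(x-x_0)\cdot n\leq0\}$ misses $\Omega$. So the restriction of $\tau f-q$ to $\partial H$ has a local maximum at $x_0$, and $\tau\nabla^2f(x_0)\leq-2tI$ on $n^\perp$. This proves (i).

Next, $|f|\leq(d+3)t$ on $H$, and every direction or its opposite points from $x_0$ into $H$. Taylor's formula with step $\sqrt t$ gives $|\nabla f(x_0)|=O(\sqrt t)$. Hence $|T_{x_0}|=O(\sqrt t)$ on $Q$, uniformly in $x_0$. For small $t$, it follows that $f>T_{x_0}$ at a maximum point of $f$. If $\min f<0$, then likewise $f<T_{x_0}$ at a minimum point. Otherwise $\tau=1$, and tilting a vector of $n^\perp$ slightly gives a direction $\theta$ with $\theta\cdot n>0$ and $\partial_\theta^2f(x_0)<0$. For small $r>0$, the point $x_0+r\theta$ lies in $\Omega$, and $f<T_{x_0}$ there. This proves (ii).

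For the Gaussian, let $\Omega$ be the ball about $o$ of radius $R$ slightly less than $1/2$. The Hessian is negative definite on the tangent planes of its boundary. We have $T_{x_0}(o)=(1+16R^2)e^{-8R^2}<1=f(o)$, while $T_{x_0}>f$ near the antipode of $x_0$.

For the polynomial, take $a=(\frac1{10},\frac12,\ldots,\frac12)$ and $b=(\frac9{10},\frac12,\ldots,\frac12)$. The Hessian is positive definite at both points, and $T_a(b)>f(b)$ and $T_b(a)>f(a)$. So the union of two small balls about $a$ and $b$ is an obstacle.\qed

\subsection{Proof of Proposition \ref{P:obstacle}}

Let $\Omega$ be an obstacle. We first show that an affine function lying nearly on one side of $f$ over $\Omega$ can meet the graph of $f$ near $x_0$ only transversally.

\begin{lemma}\label{L:slope}
Let $x_0$ and $n$ be as in the definition, and let $0<\beta<1$. There are $\gamma>0$ and an open ball $U\subseteq Q$ about $x_0$ such that the following hold for all affine $\ell$, all $x\in U$, and all unit vectors $\theta$ with $\theta\cdot n\geq\beta$.
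\begin{enumerate}
\item[(a)] If $\int_\Omega(\ell-f)_+\leq\gamma$ and $(\ell-f)(x)\geq-\gamma$, then $\partial_\theta(\ell-f)(x)\leq-\gamma$.
\item[(b)] If $\int_\Omega(\ell-f)_-\leq\gamma$ and $(\ell-f)(x)\leq\gamma$, then $\partial_\theta(\ell-f)(x)\geq\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both assertions persist when $\gamma$ and $U$ shrink, so by symmetry it suffices to prove (a). Suppose that for every $j$ it fails with $\gamma$ and the radius of $U$ equal to $1/j$, and let $\ell_j,x_j,\theta_j$ be a counterexample. Along a subsequence, $\theta_j\to\theta$ and
\[
\frac{\ell_j-f}{1+\norm{\ell_j}_{L^\infty(Q)}}\longrightarrow\psi=\ell-\tau f\qquad\text{in }C^1(Q),
\]
where $\ell$ is affine, $\tau\geq0$, and $\tau+\norm{\ell}_{L^\infty(Q)}=1$. In the limit, $\psi\leq0$ on $\overline\Omega$, while $\psi(x_0)\geq0$ and $\partial_\theta\psi(x_0)\geq0$. The first two facts show that $\psi(x_0)=0$ and that $\nabla\psi(x_0)$ is a nonpositive multiple of $n$. Since $\theta\cdot n\geq\beta$, the third gives $\nabla\psi(x_0)=0$. Thus $\ell=\tau T_{x_0}$, which forces $\tau>0$. Then $T_{x_0}\leq f$ on $\Omega$, contrary to (ii).
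\end{proof}

We now prove the proposition in four steps.

\medskip
\noindent\emph{Step 1: localization.}
For each unit vector $n$, choose a point $x_0$ at which $x\cdot n$ attains its minimum $b(n)$ over $\overline\Omega$. Then $n$ is the inner normal at $x_0$. By (i), there are $0<\beta<1$, $\mu>0$ and a choice of sign such that, near $x_0$,
\begin{equation}\label{E:tangential}
\pm\partial_\theta^2f\geq\mu\qquad\text{for all unit vectors $\theta$ with }|\theta\cdot n|\leq\beta.
\end{equation}
Take $\gamma$ and $U$ from Lemma \ref{L:slope}, with $U$ so small that \eqref{E:tangential} holds on it. Choose a closed ball $W\subseteq U\cap\{x\cdot n<b(n)\}$. By continuity, $W\subseteq\{x\cdot n'<b(n')\}$ for all $n'$ near $n$. By compactness of the sphere, we can fix finitely many of these configurations so that every half-space $\{x\cdot n'<b(n')\}$ contains one of the balls $W$. A convex set that omits a point of $\Omega$ is disjoint from such a half-space, and hence from one of the balls.

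Let $g$ be a string of length $L$, and put $\ep=\norm{f-g}_{L^1(Q)}$. This is positive by \eqref{E:tangential}. We may assume that $\ep$ is smaller than any given constant. Let $m$ be the first index with $\Omega\not\subseteq D_m$, and choose one of our finitely many configurations for which $W\cap D_m=\emptyset$. Negating $f$ and $g$ if necessary, we may assume that the sign in \eqref{E:tangential} is $+$.

For $j<m$ we have $u_j\leq g\leq v_j$ on $\Omega$, by Lemma \ref{L:cuts}(c). Since $\ep\leq\gamma$, Lemma \ref{L:slope}(a) applies to $\ell_j$ for each max index $j<m$, and Lemma \ref{L:slope}(b) applies for each min index $j<m$. Consequently, for $j<m$, along any segment in $U$ whose direction satisfies $\theta\cdot n\geq\beta$:
\begin{enumerate}
\item[(A)] $u_j-f$ decreases at rate at least $\gamma$ wherever it is at least $-\gamma$, and the same holds for $\ell_j-f$ if $j$ is a max index;
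\item[(B)] $v_j-f$ increases at rate at least $\gamma$ wherever it is at most $\gamma$.
\end{enumerate}
In particular, if $F$ is any of these functions and $0<t<\gamma$, then
\begin{equation}\label{E:thin}
\{x\in U:|F(x)|\leq t\}\text{ meets each line parallel to $n$ in length at most }2t/\gamma.
\end{equation}

By Lemma \ref{L:cuts}(c), $g$ agrees with $u_{m-1}$ or with $v_{m-1}$ on $W\cap D_{m-1}$. Applying \eqref{E:thin} with $t=\sqrt\ep$ and Markov's inequality to $|f-g|$, we get $|W\cap D_{m-1}|=O(\sqrt\ep)$. So $W'=W\setminus D_{m-1}$ has volume at least $|W|/2$.

\medskip
\noindent\emph{Step 2: a layer below the graph.}
Let $\eta=C_0\ep$, where $C_0$ will be chosen at the end in terms of $d$ and $|W|$. Put
\[
r=\sqrt\eta,\qquad M=1+\max_Q\norm{\nabla^2f},\qquad h(x,y)=y-f(x).
\]
The layer
\[
\Lambda=\{(x,y):x\in W',\ -\eta<h(x,y)<0\}
\]
has volume at least $\eta|W|/2$. The part of $\Lambda$ where $y\geq g(x)$ has volume at most $\ep$. By Lemma \ref{L:cuts}(a) and (b), the rest is covered by the sets $C_i$ with $i<m$ a max index. For such an index,
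\[
C_i=\{u_{i-1}(x)\leq y<w_i(x)\},\qquad w_i=\min(\ell_i,v_{i-1}),
\]
and $w_i$ is concave. Put
\[
V_i=\{x\in U:u_{i-1}(x)<w_i(x)\},\qquad R_i=\{x\in V_i:(w_i-f)(x)>-\eta\}.
\]
The set $V_i$ is convex, and $C_i\cap\Lambda$ lies over $R_i$. Call $x\in R_i$ \emph{bad} if there is an $x^*\in V_i$ with
\[
|x-x^*|\leq r\qquad\text{and}\qquad(w_i-f)(x^*)>M\eta.
\]
Let $G_i$ be the set of points of $R_i$ that are not bad.

\medskip
\noindent\emph{Step 3: bad points are paid for by the error.}
Partition $\R^d$ into congruent cubes of diameter $r$. Suppose that a cube $J$ contains a bad point of $R_i$. Then there is a point $z^*=(x^*,y^*)\in C_i$ with $x^*\in U$ and $h(z^*)>M\eta$, such that $x^*$ is within $2r$ of every point of $J$. Let $Y$ be the part of $C_i\cap\Lambda$ over $J$. For $z\in Y$,
\[
h\Big(\frac{z+z^*}2\Big)\geq\frac{h(z)+h(z^*)}2-\frac{(M-1)(2r)^2}8>0.
\]
Thus the set $(Y+z^*)/2$, which has volume $2^{-(d+1)}|Y|$, is contained in $C_i\cap\{f(x)<y<g(x)\}$. It lies over $U$ and within distance $r$ of $J\times\R$. The sets $C_i$ are disjoint, and the $r$-neighborhoods of the cubes have overlap bounded in terms of $d$. Summing over $i$ and $J$, we find that the parts of the sets $C_i\cap\Lambda$ over bad points have total volume at most $C_d\ep$, where $C_d$ depends only on $d$.

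\medskip
\noindent\emph{Step 4: each $G_i$ is small.}
We claim that $\diam G_i=O(r)$. Let $x,x'\in G_i$ be at distance $\xi\geq2r$, and put $\theta=(x'-x)/\xi$. Exchanging the points if necessary, assume that $\theta\cdot n\geq0$. The point $x^*=x+r\theta$ lies in $V_i$. Since $x$ is not bad,
\begin{equation}\label{E:notbad}
(w_i-f)(x^*)\leq M\eta.
\end{equation}
Suppose that $\theta\cdot n\geq\beta$. Apply (B) to $v_{i-1}-f$ going forward from $x$, and (A) to $\ell_i-f$ going backward from $x'$. Both functions start above $-\eta$, so both are at least $\gamma r-\eta$ at $x^*$. For small $\eta$ this contradicts \eqref{E:notbad}. Hence $0\leq\theta\cdot n<\beta$. Now \eqref{E:tangential} and the concavity of $w_i$ give
\[
(w_i-f)(x^*)\geq-\eta+\frac\mu2r(\xi-r)\geq-\eta+\frac\mu4r\xi.
\]
Together with \eqref{E:notbad}, this yields $\xi\leq4(M+1)r/\mu$ and proves the claim.

On $G_i$ we have $|w_i-f|\leq M\eta$, and $w_i$ equals $\ell_i$ or $v_{i-1}$ at each point. By \eqref{E:thin}, each line parallel to $n$ meets $G_i$ in length $O(\eta)$. Hence
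\[
|G_i|=O(\eta r^{d-1})=O(\eta^{(d+1)/2}),
\]
and the part of $\Lambda$ over $G_i$ has volume $O(\eta^{(d+3)/2})$. Collecting all the contributions to $|\Lambda|$, we obtain
\[
\frac{|W|}2\,\eta\leq(1+C_d)\ep+O\big(L\eta^{(d+3)/2}\big).
\]
With $C_0=4(1+C_d)/|W|$, the first term on the right is half of the left side. So $L\eta^{(d+1)/2}$ is bounded below, and $\ep\geq cL^{-2/(d+1)}$.\qed

\section{Proof of the Lower Bounds in Theorem \ref{T:steep}}\label{S:steep}

Take $f=c\delta^s\phi_\delta\in\cH^s$ as in \S\ref{S:LB}, with $\delta$ determined by $c\delta^s=4\ep$. After dividing by $4\ep$, we must show the following for small $\delta$. If a string $g$ satisfies $\norm{\phi_\delta-g}_{L^\infty(Q)}\leq1/4$, then its length is at least a constant times $\delta^{-(d+1)}$, and its number of alternations and its Lipschitz constant are at least a constant times $\delta^{-2}$. We use only the fact that
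\begin{equation}\label{E:osc}
\text{on every segment of length $\delta$ in $Q$,}\qquad\max g\geq\tfrac34\quad\text{and}\quad\min g\leq-\tfrac34.
\end{equation}
By \eqref{E:osc}, all the pieces \eqref{E:pieces} have diameter at most $\delta$. Proposition \ref{P:carve} then gives $36(L+1)\geq\delta^{-(d+1)}$.

For $0\leq t\leq1/4$, let $B(t)=\{x:|x-o|^2\leq t\}\subseteq Q$. Each $x\in B(t-r^2)$ is the midpoint of a segment of length $2r$ in $B(t)$, namely one perpendicular to $x-o$. The same observation underlies the standard lower bound for the dentability index of Hilbert space (see \cite{La} for this index).

\medskip
\noindent\emph{Alternations.}
By \eqref{E:osc}, $g$ is neither convex nor concave on any segment of length $3\delta$ in $Q$. Suppose that $D_i\supseteq B(t)$ with $t\geq9\delta^2$, and that $\sigma_{i+1}=\cdots=\sigma_j$. By Lemma \ref{L:cuts}(c), either $g=u_i$ throughout $D_i\setminus D_j$ or $g=v_i$ throughout it. So every segment of length $3\delta$ in $B(t)$ meets $D_j$. Since $D_j$ is convex, it contains $B(t-9\delta^2)$. Now $D_0\supseteq B(1/4)$ and $D_{L+1}=\emptyset$, so the sequence $\sigma_1,\ldots,\sigma_{L+1}$ has more than $1/(36\delta^2)$ constant runs. The string therefore has at least $1/(36\delta^2)-3$ alternations.

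\medskip
\noindent\emph{The Lipschitz constant.}
Let $Z=\{x:|x-o|<\frac12,\ |g(x)|<\frac14\}$. By \eqref{E:osc}, this open set meets every segment of length $\delta$ in the interior of $B(\frac14)$. Its closed convex hull thus contains $B(\frac14-\delta^2)$. Let $m$ be the first index with $Z\not\subseteq\overline{D_m}$. Then $\overline{D_{m-1}}\supseteq B(\frac14-\delta^2)$.

By Lemma \ref{L:cuts}(c), the nonempty open set $Z\setminus\overline{D_m}$ is covered by the closed sets $\{g=\ell_k\}$ with $k<m$. Hence $g=\ell_k$ near some $x\in Z$, for some $k<m$. Suppose that $k$ is a max index; the other case is symmetric. Then $\ell_k\leq g$ on $B(\frac14-\delta^2)$.

Choose $x'\in B(\frac14-2\delta^2)$ with $|x-x'|\leq4\delta^2$. It is the midpoint of a segment of length $2\delta$ in $B(\frac14-\delta^2)$. By \eqref{E:osc}, each half of this segment contains a point where $\ell_k\leq-\frac34$. So $\ell_k(x')\leq-\frac34$, whereas $\ell_k(x)=g(x)>-\frac14$. Therefore $|\nabla g(x)|=|\nabla\ell_k|\geq1/(8\delta^2)$.\qed

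\section{Proof of Proposition \ref{P:leaky}}\label{S:leaky}

The proof uses the invertibility of leaky $\Relu$, which has been exploited for narrow nets before (e.g.\ \cite{DLJC}). Let $\mathcal N_N$ be the set of functions computed by \eqref{E:net}. It is preserved by scalar multiplication and by adding affine functions. Since $\rho^{-1}(t)=-\rho(-t)/\alpha$, both $\rho$ and $\rho^{-1}$ map $\mathcal N_N$ into $\mathcal N_{N+1}$. So for $h\in\mathcal N_N$, an affine function $\ell$, and $c\in\R$,
\[
h_M=\rho^{-1}\big(\rho(h+M\ell)+c\ell\big)-M\ell\in\mathcal N_{N+2}.
\]
Let $M>2|c|/\alpha$ and $R=\norm h_{L^\infty(Q)}$. At points of $Q$ where $|\ell|>2R/M$, the arguments of $\rho$ and $\rho^{-1}$ have the sign of $\ell$, and $h_M=h+c\rho^{-1}(\ell)$. At the other points, both $h_M$ and $h+c\rho^{-1}(\ell)$ are within $2R|c|/(\alpha M)$ of $h$. Hence $h_M\to h+c\rho^{-1}(\ell)$ uniformly on $Q$ as $M\to\infty$.

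Now $\rho^{-1}(t)=t/\alpha-(1/\alpha-1)\Relu(t)$. By induction, every sum $\sum_{i=1}^kc_i\Relu(\ell_i)$ with affine $\ell_i$ lies in the uniform closure of $\mathcal N_{2k}$. Yang and Zhou \cite[Corollary 2.4]{YZ} proved that, for $s<(d+3)/2$, such sums approximate every function in the H\"older ball of order $s$ with error $O(k^{-s/d})$, uniformly on the unit ball of $\R^d$. After rescaling, the same holds on $Q$, and the proposition follows.\qed

\end{document}
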